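# Compositional Invariance for Lipschitz Networks: A Short Proof by Freezing the Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the compositional invariance theorem of Cherkaoui Dekkaki et al. and remove its tangential Lebesgue-density hypothesis. Consider a network without self-loops of Lipschitz, compact-valued differential inclusions, with locally Lipschitz outputs and nonempty disturbance sets. A product of nonempty closed sets, interior to the state spaces, is robustly forward invariant exactly when each factor is robustly forward invariant under the outputs of the neighboring factors. Both properties are equivalent to their tangent cone conditions. The proof freezes the coupling inputs, which decouples the network, so no formula for the tangent cone of a product is needed. With merely continuous outputs, the other three properties remain equivalent and are necessary for global invariance. Counterexamples show that the original statement is false without the provisos that we make explicit.

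## I. Introduction

A set of safe states is forward invariant if no trajectory that starts in it can leave it. For a closed set and a Lipschitz differential inclusion with compact values, the classical criterion says that this happens exactly when all admissible velocities lie in the contingent cone of the set [2, Thm. 5.3.4]. For a network, one would like to apply this test to one subsystem at a time.

Assume-guarantee contracts give conditions under which local invariance implies global invariance [3], [4]. Cherkaoui Dekkaki, Belamfedel Alaoui, Reynaud, Maghenem, Iovine and Saoud [1, Thm. 4.1] state a full equivalence between local and global invariance and tangency for a product $K=\prod_i K_i$. The difficult step of their proof passes from local to global tangency through the inclusion

$$\prod_i T_{K_i}(x_i)\subseteq T_K(x).\tag{1}$$

This inclusion can fail, because the factors may be approached along incompatible sequences of times. They therefore assume that the $K_i$ are *tangentially Lebesgue-dense* and construct a common sequence by a measure estimate [1, Prop. 3.2].

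Other treatments of products also work with cones. Georgiou, Drummond and Baldivieso Monasterios [5, Lemma 4], studying controlled invariance, prove (1) for geometrically derivable sets. They also note that it always holds with the convex hull of $T_K(x)$ on the right. Clarke's tangent cone respects products [6, Prop. 6.41]. Either of the last two facts offers a way around the density hypothesis, but requires a stronger invariance criterion involving a second cone [7], [8, Ch. 4].

The contribution of this paper is to show that the criterion already used in [1] suffices by itself. Hold the coupling inputs at their values at a point $\xi\in K$. The resulting system is decoupled, so local invariance makes $K$ invariant for it. Its velocities at $\xi$ are therefore tangent to $K$, and they are the velocities of the original network. This observation replaces the density condition, the measure estimate and inclusion (1). The remaining steps follow [1].

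The resulting Theorem 4.1 needs neither regularity nor boundedness of the closed sets $K_i$. It makes explicit four provisos on which the proof in [1] also relies:

- there are no self-loops;
- the sets are nonempty;
- trajectories have room to leave $K_i$;
- for the implications that conclude global invariance, the interconnected dynamics is locally Lipschitz in the state, uniformly in the disturbance.

In [1, Lemma 2.5], the Lipschitz property is inferred from continuity of the outputs. That inference is not valid, but locally Lipschitz outputs are enough.

Section II fixes the setting. Section III proves the classical criterion, so that nothing rests on a quoted result. Section IV proves the theorem. Section V gives an example in which (1) fails and shows that none of the provisos can simply be omitted.

**Notation.** The norm $\|\cdot\|$ is Euclidean, balls are closed and have positive radius, and $\mathbb B$ is the unit ball. We write $d_H$ for the Hausdorff distance, and continuity of set-valued maps refers to $d_H$. The domain of a set-valued map is the set where its value is nonempty. The operator $\operatorname{col}$ stacks vectors. An empty Cartesian product is a single point.

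## II. Preliminaries

### A. Interconnected subsystems

We use the model of [1]. For $i\in I=\{1,\dots,N\}$, the subsystem $\Sigma_i$ is

$$\dot x_i\in f_i(x_i,w_i^1,w_i^2),\qquad y_i=h_i(x_i).$$

Its state lies in $X_i\subseteq\mathbb R^{n_i}$. Its external input, internal input and output lie in subsets $W_i^1$, $W_i^2$ and $Y_i$ of Euclidean spaces. The following is [1, Assumption 2.2].

**Assumption 2.1.** Each $f_i$ has compact values, and $X_i\times W_i^1\times W_i^2\subseteq\operatorname{int}\operatorname{dom}f_i$. It is Lipschitz in the following sense: for some constant $L$, every point of $\operatorname{int}\operatorname{dom}f_i$ has a neighborhood on which $f_i$ is $L$-Lipschitz for $d_H$. Each $h_i$ is continuous, with $X_i\subseteq\operatorname{int}\operatorname{dom}h_i$ and $h_i(X_i)\subseteq Y_i$.

Subsystem $i$ receives the outputs of a set of neighbors $\mathcal N(i)\subseteq I$. The network is assumed compatible, meaning that $\prod_{j\in\mathcal N(i)}Y_j\subseteq W_i^2$. On $X=\prod_iX_i$, the interconnected system $\Sigma$ is $\dot x\in F(x,w^1)$, where

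$$F(x,w^1)=\prod_{i\in I}f_i\bigl(x_i,w_i^1,\eta_i(x)\bigr),\qquad \eta_i(x)=\operatorname{col}\bigl(h_j(x_j)\bigr)_{j\in\mathcal N(i)}.$$

Fix closed sets $K_i\subseteq X_i$ and arbitrary sets $\mathcal W_i^1\subseteq W_i^1$, and put

$$K=\prod_iK_i,\qquad \mathcal W^1=\prod_i\mathcal W_i^1,\qquad \mathcal W_i^2=\prod_{j\in\mathcal N(i)}h_j(K_j).$$

**Assumption 2.2.** For every $i$, we have $i\notin\mathcal N(i)$, the sets $K_i$ and $\mathcal W_i^1$ are nonempty, and $K_i\subseteq\operatorname{int}X_i$.

The first two conditions are used tacitly in Step 3 of the proof in [1]. The third is automatic when the state space is the whole Euclidean space, which is how the conclusion of [1] describes its setting. See also Remark 4.3.

### B. Robust forward invariance

One set of definitions covers both $\Sigma_i$ and $\Sigma$. A *system* $(Z,U,g)$ consists of a state set $Z\subseteq\mathbb R^n$, an input set $U$ and a map $g:Z\times U\rightrightarrows\mathbb R^n$. A *trajectory* is a locally absolutely continuous $Z$-valued function $x$, defined on an interval starting at $0$, such that $\dot x(t)\in g(x(t),u(t))$ almost everywhere for some measurable $U$-valued input $u$. The systems of interest are $(X_i,\mathcal W_i^1\times\mathcal W_i^2,f_i)$ and $(X,\mathcal W^1,F)$.

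In [1], output signals are also required to be absolutely continuous. This is automatic for locally Lipschitz $h_i$. For merely continuous $h_i$ we do not require it, for the reason given in Section V-B.

**Definition 2.3.** A closed set $S\subseteq Z$ is *robustly forward invariant*, or simply *invariant*, if every trajectory with $x(0)\in S$ stays in $S$. The *contingent cone* $T_S(\xi)$ at $\xi\in S$ consists of the vectors $v$ for which there are $s_k\to0^+$ and $v_k\to v$ with $\xi+s_kv_k\in S$. The *tangency condition* is

$$g(\xi,u)\subseteq T_S(\xi)\qquad\text{for all }\xi\in S,\ u\in U.\tag{2}$$

At interior points of $S$ the cone is the whole space, so it is equivalent to impose (2) only on $\partial S$.

We use two regularity conditions along $S$.

- **(C)** For each $\xi\in S$ and $u\in U$, the map $g(\cdot,u)$ is continuous, with nonempty compact values, on some ball $B\subseteq Z$ centered at $\xi$.
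- **(L)** For each $\xi\in S$, there are a ball $B$ centered at $\xi$ and a constant $c$ such that $g(z,u)\subseteq g(p,u)+c\|z-p\|\mathbb B$ for all $z\in B\cap Z$, $p\in B\cap S$ and $u\in U$.

**Lemma 2.4.** Under Assumptions 2.1 and 2.2, each $f_i$ satisfies (C) and (L) along $K_i$, and $F$ satisfies (C) along $K$. If $F$ is Lipschitz, or if all $h_i$ are locally Lipschitz, then $F$ also satisfies (L).

*Proof.* A locally $L$-Lipschitz map on a ball is $L$-Lipschitz there, as one sees by subdividing segments. Applied to balls inside $X_i$ or $X$, this gives the claims for $f_i$ and for a Lipschitz $F$. Condition (C) for $F$ follows from continuity of the $f_i$ and $\eta_i$. If the $h_j$ are locally Lipschitz, then on a small ball all $\eta_i$ have a common Lipschitz constant $\ell$. On that ball, $F(\cdot,w^1)$ is $\sqrt N L(1+\ell)$-Lipschitz for every $w^1$. ∎

## III. Tangency and invariance for a single system

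This section is classical. It proves the criterion that [1] quotes from [2, Thm. 5.3.4], in a form that allows noncompact input sets. Part (i) uses Filippov's polygon construction [9]. Part (ii) is the distance estimate associated with the theorems of Bony and Brezis; see [10] and [2, Ch. 5]. A reader who accepts the criterion can go directly to Section IV.

**Proposition 3.1.** Let $(Z,U,g)$ be a system and let $S\subseteq Z$ be a closed subset of $\mathbb R^n$.

(i) Under (C), invariance of $S$ implies (2).

(ii) Under (L), condition (2) implies invariance of $S$.

*Proof.* (i) Fix $\xi\in S$, $u\in U$ and $v\in G(\xi)$, where $G=g(\cdot,u)$. It suffices to construct a trajectory with $x(0)=\xi$ and $(x(t)-\xi)/t\to v$ as $t\to0^+$. Indeed, this trajectory stays in $S$, so $v\in T_S(\xi)$.

Let $B$ be the ball in (C) and $r$ its radius. On $B$, the map $G$ is uniformly continuous and bounded by some $M>0$. Choose positive numbers $r/M\ge\delta_0>\delta_1>\cdots$, each an integer multiple of the next, such that

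$$d_H(G(z),G(z'))\le2^{-k}\quad\text{whenever } z,z'\in B,\ \|z-z'\|\le M\delta_k.$$

For $t\in[0,\delta_0)$, write $[t]_k=\delta_k\lfloor t/\delta_k\rfloor$.

For each $m$, build a polygon $x^m(t)=\xi+\int_0^tv^m$ on $[0,\delta_0)$, with $v^m(t)=v^m([t]_m)$ and $v^m(0)=v$. At each successive node $s=j\delta_m>0$, let $k<m$ be the largest index with $[s]_k<s$. Choose $v^m(s)\in G(x^m(s))$ within $2^{-k}$ of $v^m([s]_k)$. This is possible because the speed is at most $M$, so the polygon stays in $B$ and $\|x^m(s)-x^m([s]_k)\|\le M\delta_k$.

By construction, $\|v^m([t]_{k+1})-v^m([t]_k)\|\le2^{-k}$ for $k<m$. Summing gives

$$\|v^m(t)-v^m([t]_k)\|\le2^{1-k}\qquad(k\le m).\tag{3}$$

Take a diagonal subsequence along which $v^m$ converges at each of the countably many points $[t]_k$. By (3), it converges at every $t$, to a limit $v^\infty(t)$. Bounded convergence gives $x^m(t)\to x(t):=\xi+\int_0^tv^\infty$.

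Since $v^m(t)\in G(x^m([t]_m))$ and $x^m([t]_m)\to x(t)$, we have $v^\infty(t)\in G(x(t))$. Thus $x$ is a trajectory. For $0<t<\delta_k$, inequality (3) gives $\|(x(t)-\xi)/t-v\|\le2^{1-k}$, as required.

(ii) Suppose that a trajectory starts in $S$ and that $x(t_1)\notin S$. Let $t_0$ be the last time before $t_1$ at which it is in $S$. Take $B$ and $c$ from (L) at $\xi=x(t_0)$, and let $2r$ be the radius of $B$. Moving $t_1$ closer to $t_0$, we may assume that $\|x(t)-\xi\|\le r$ on $[t_0,t_1]$.

The function $d(t)=\operatorname{dist}(x(t),S)$ is absolutely continuous on this interval. Consider $t\in(t_0,t_1)$ at which $d$ and $x$ are differentiable and the inclusion holds. A point $p\in S$ nearest to $x(t)$ lies in $B$. By (L) and (2), there is $v\in T_S(p)$ with $\|\dot x(t)-v\|\le c\,d(t)$. Choose $s_k\to0^+$ and $v_k\to v$ with $p+s_kv_k\in S$. Then

$$d(t+s_k)\le\|x(t+s_k)-p-s_kv_k\|\le d(t)+s_k\|\dot x(t)-v\|+o(s_k).$$

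Hence $\dot d\le c\,d$ almost everywhere, and $e^{-ct}d(t)$ is nonincreasing on $[t_0,t_1]$. This contradicts $d(t_0)=0<d(t_1)$. ∎

## IV. Compositional invariance

The theorem follows by applying the criterion to the network, to its subsystems, and to the network with frozen coupling.

**Theorem 4.1.** For a compatible network satisfying Assumptions 2.1 and 2.2, consider the following properties.

- **(a)** $K$ is robustly forward invariant for $\Sigma$ under $\mathcal W^1$.
- **(b)** $F(x,\mathcal W^1)\subseteq T_K(x)$ for every $x\in\partial K$.
- **(c)** Each $K_i$ is robustly forward invariant for $\Sigma_i$ under $(\mathcal W_i^1,\mathcal W_i^2)$.
- **(d)** $f_i(x_i,\mathcal W_i^1,\mathcal W_i^2)\subseteq T_{K_i}(x_i)$ for every $i$ and every $x_i\in\partial K_i$.

Then (a) ⇒ (b) ⇔ (c) ⇔ (d). If $F$ satisfies (L) along $K$, all four properties are equivalent. This is the case, in particular, if $F$ is Lipschitz or all $h_i$ are locally Lipschitz.

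*Proof.* Lemma 2.4 supplies the regularity conditions. As noted after (2), we may read (b) and (d) on all of $K$ and $K_i$.

**Step 1: (a) ⇒ (b), and (b) ⇒ (a) under (L).** Apply Proposition 3.1 to $\Sigma$.

**Step 2: (c) ⇔ (d).** Apply Proposition 3.1 to each $\Sigma_i$.

**Step 3: (b) ⇒ (d).** Let $x_i\in K_i$, $(w_i^1,w_i^2)\in\mathcal W_i^1\times\mathcal W_i^2$ and $v_i\in f_i(x_i,w_i^1,w_i^2)$. Since $i\notin\mathcal N(i)$ and all factors are nonempty, we can complete $x_i$ to a point $x\in K$ with $\eta_i(x)=w_i^2$. Complete $w_i^1$ to $w^1\in\mathcal W^1$, and $v_i$ to $v\in F(x,w^1)$. By (b), $v\in T_K(x)$. Taking $i$-th components in the definition of the cone gives $v_i\in T_{K_i}(x_i)$.

**Step 4: (c) ⇒ (b).** Fix $\xi\in K$ and $w^1\in\mathcal W^1$, and freeze the coupling at $\xi$:

$$G(x):=\prod_{i\in I}f_i\bigl(x_i,w_i^1,\eta_i(\xi)\bigr).$$

The $i$-th component of a trajectory of $\dot x\in G(x)$ is a trajectory of $\Sigma_i$ with the constant input $(w_i^1,\eta_i(\xi))\in\mathcal W_i^1\times\mathcal W_i^2$. By (c), $K$ is therefore invariant for $G$. Since $G$ inherits (C) from the $f_i$, Proposition 3.1(i) yields

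$$F(\xi,w^1)=G(\xi)\subseteq T_K(\xi).\qquad∎$$

**Remark 4.2.** Steps 1–3 are those of [1]. Step 4 replaces Definition 3.1, Proposition 3.2 and Step 4 of that paper. No synchronization argument is needed because only velocities of the system have to be combined. They are realized by trajectories, which already share one time variable. We have also avoided compactness of $K_i$ and $\mathcal W_i^1$, which the proof in [1] uses although its statement assumes only closedness.

**Remark 4.3.** The condition $K_i\subseteq\operatorname{int}X_i$ enters only through Lemma 2.4. One may instead let trajectories leave $X_i$ and $X$, taking $Z$ to be the whole space and the dynamics to be empty where undefined. Then (C) follows from the domain conditions in Assumption 2.1. Condition (L) holds for $f_i$ if one Lipschitz inequality is valid on all of $\operatorname{dom}f_i$. It also holds if $\mathcal W_i^1\times\mathcal W_i^2$ is compact, since its product with a small ball about a point of $K_i$ then lies in $\operatorname{int}\operatorname{dom}f_i$. In either case, Steps 1–4 apply unchanged with only $K_i\subseteq X_i$.

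## V. Examples

### A. Sets for which the product formula fails

Take two planar subsystems, each the neighbor of the other. Let $X_i=2\mathbb B$, $\mathcal W_i^1=W_i^1=[-1,1]$ and $Y_i=W_i^2=[-2,2]$, and let $h_i$ be the first coordinate. With $J$ the rotation by a right angle, define

$$f_i(x_i,w_i^1,w_i^2)=\{(w_i^1+w_i^2)Jx_i\}$$

on a bounded open neighborhood of $X_i\times W_i^1\times W_i^2$. Set

$$K_1=K_2=\{0\}\cup\bigcup_{k\ge0}\{z:\|z\|=2^{-k}\}.$$

The velocities are tangent to the circles and vanish at the origin, so (d) holds. Theorem 4.1 gives (a), (b) and (c).

Here $T_{K_i}(0)=\mathbb R^2$. However, if $(v_1,v_2)\in T_K(0)$ and both components are nonzero, then $\|v_1\|/\|v_2\|$ is an integer power of $2$. Thus (1) fails. By [1, Prop. 3.2], these sets are not tangentially Lebesgue-dense.

### B. Why the provisos are needed

Each example below satisfies the printed hypotheses of [1, Thm. 4.1] and violates its conclusion. The sets $K_i$ are convex, so the density condition holds [1, Remark 4.2]. Unless stated otherwise, states and outputs range over $\mathbb R$, the map $h_i$ is the identity, and $\mathcal W_i^1=\{0\}$.

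1. *Merely continuous outputs.* Take two mutual neighbors with $f_i=\{w_i^2\}$, $h_i(s)=2\sqrt{|s|}$ and $K_i=\{0\}$. Then $\mathcal W_i^2=\{0\}$, so (b), (c) and (d) hold. But $x_1(t)=x_2(t)=t^2$ is a trajectory of $\Sigma$, with outputs $2t$, so (a) fails. That non-Lipschitz dynamics can defeat circular assume-guarantee reasoning is already observed in [3].

2. *A self-loop.* Take $N=1$, $\mathcal N(1)=\{1\}$, $f_1=\{x_1-w_1^2\}$ and $K_1=[0,1]$. Then $F=\{0\}$, so (a) and (b) hold. Property (d) fails at $x_1=0$, $w_1^2=1$.

3. *No room to leave.* Take one subsystem without neighbors, with $f_1=\{1\}$ and $K_1=X_1=[0,1]$. Trajectories are $X_1$-valued by definition, so (a) and (c) hold. Properties (b) and (d) fail at $x_1=1$.

4. *An empty factor.* Take two unconnected subsystems with $f_i=\{1\}$ and $K_1=\{0\}$, and let $K_2$ or $\mathcal W_2^1$ be empty. Then (a) and (b) hold vacuously, while (c) and (d) fail.

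Finally, requiring absolutely continuous output signals when $h_i$ is only continuous can make invariance vacuous. With $\dot x=1$ and a nowhere differentiable $h$, no trajectory of positive duration would remain. The set $\{0\}$ would then be invariant without satisfying the tangency condition.

## VI. Conclusion

Under Assumptions 2.1 and 2.2, and with locally Lipschitz outputs or Lipschitz interconnected dynamics, local and global invariance and tangency are equivalent for products of closed sets. The passage from local invariance to global tangency takes one further application of the classical criterion, to the network with frozen coupling. Neither sleekness nor tangential Lebesgue-density is required.
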